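# White Noise Testing as a Gaussian Sequence Problem

Claude

*Autonomous unpublished manuscript*

(with supplementary material)

**Abstract.** The squared sample autocorrelations of a weak white noise, observed with a small Gaussian error, are shown to be close in total variation to independent chi-square variables once the first few lags are removed. The same holds, with noncentral chi-squares, throughout the region of moving average alternatives in which testing is nontrivial. Under enough moments and weak dependence the number of lags can be $n^\theta$ for any $\theta<1$, although the autocorrelations themselves are not jointly normal beyond $n^{1/2}$ lags. It follows that a class of alternatives defined by the magnitudes of the autocorrelations can be detected by a robust test if and only if it can be detected in the Gaussian sequence model. This gives the exact detection boundary for sparse autocorrelations.

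## 1. Introduction

Most tests of the white noise hypothesis are functions of the squared sample autocorrelations. Box and Pierce (1970) add a fixed number of them, and Hong (1996) and Shao (2011) a growing number. Xiao and Wu (2014) and Hill and Motegi (2020) take the largest. Escanciano and Lobato (2009) and Guay, Guerre and Lazarová (2013, hereafter GGL) let the data decide how many to add. These tests are guided by a common picture, in which the standardized autocorrelations behave like the Gaussian sequence
$$
Y_j=(n-j)^{1/2}\rho_j+\xi_j,\qquad j=1,\dots,p,\qquad \xi_j\ \text{i.i.d. }N(0,1), \tag{1.1}
$$
where $\rho_j$ is the population autocorrelation. The picture explains the finding of GGL that many coefficients of order $o(n^{-1/2})$ can be detected together. For sparse alternatives, against which their test is not optimal, GGL can only point to what Donoho and Jin (2004) prove for independent normal variables.

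For weak white noise, (1.1) has been justified one statistic at a time. Xiao and Wu (2014) treat the sum of squares and the maximum over $n^\theta$ lags. GGL treat a maximum of partial sums over fewer than $n^{1/2}$ lags. Anastasiou and Kley (2023) give explicit bounds at a single lag. Optimality theory is mostly confined to Gaussian series with smooth spectral densities. See Ermakov (1994), Butucea and Zgheib (2016), and the equivalence theorem of Golubev, Nussbaum and Zhou (2010), which needs smoothness above $1/2$. GGL apply that theorem to alternatives of order at most $n^{1/14}$.

There is a real obstacle to a general result. The standardized autocorrelations at lags $i$, $j$ and $i+j$ have a third cumulant of order $n^{-1/2}$, and there are about $p^2$ such triples. As a result (1.1) is false for $p\gg n^{1/2}$, even for Gaussian white noise.

This paper shows that the obstacle concerns only the signs. The *squares* follow (1.1) in total variation, for up to $n^\theta$ lags, under dependent non-Gaussian noise, and under the alternative as well as the null. We also show that ignoring the signs loses no minimax power against any class defined through the $|\rho_j|$. The testing theory of (1.1), constants included, therefore transfers to robust white noise testing.

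The mechanism is a reflection argument. A function of the squares is even in each coordinate. Expanding its expectation in cumulants gives terms indexed by tuples of lags. If a lag occurs an odd number of times in a tuple, reflecting that coordinate reverses the sign of the term. Yet the reflection changes the law of the correlogram only slightly, because one lag takes part in only $O(p)$ triples. The term thus equals a sum of smaller terms of the same kind. Under the null, repetition leaves only tuples whose lags are paired, and these have total size $p/n$ instead of $p/n^{1/2}$.

Several tools are borrowed. Cumulant expansions of this type go back to Barbour (1986), and were developed for dependent variables by Rinott and Rotar (2003) and Erdős, Krüger and Schröder (2019). Repeated expansion at an unmatched index is used for random matrices by Schnelli and Xu (2022). Our covariance identity is of the resampling kind used by Chatterjee (2008). Total variation bounds by Gaussian integration by parts are standard, see Bally, Caramellino and Poly (2020).

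Section 2 gives the assumptions, Section 3 the distributional result and Section 4 the minimax theory. Section 5 concludes. The supplementary material contains the proofs.

## 2. Framework and assumptions

We observe $X_1,\dots,X_n$, where
$$
X_t=\sum_{j=0}^{p}\psi_ju_{t-j}+\epsilon g_t . \tag{2.1}
$$
Here $\{u_t\}$ is a weak white noise and the $g_t$ are i.i.d. $N(0,1)$, independent of $\{u_t\}$. Let $R_j=\mathrm{Cov}(X_t,X_{t+j})$, $\rho_j=R_j/R_0$ and $\rho=(\rho_1,\dots,\rho_p)$. The null hypothesis is $\rho=0$. Put
$$
\widehat R_j=\frac1n\sum_{t=1}^{n-j}X_tX_{t+j},\qquad \widehat r_j=\frac{\widehat R_j}{\widehat R_0},\qquad \widehat Y_j=\frac{n\,\widehat r_j}{(n-j)^{1/2}} .
$$

Following Wu (2005), let $u_t=F(\dots,e_{t-1},e_t)$ with i.i.d. $e_t$. Let $u_t'$ be obtained by replacing $e_0$ with an independent copy.

**Assumption R (Regularity).** The $u_t$ are uncorrelated with mean $0$ and variance $1$. For some $q\ge12$ and $\beta\ge7$, $\|u_0\|_q\le C_0$ and $\|u_j-u_j'\|_q\le C_0(1+j)^{-\beta}$ for all $j\ge0$.

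**Assumption F (Filter).** The spectral density $f(\lambda)=|\sum_j\psi_je^{ij\lambda}|^2+\epsilon^2$ lies in $[1/C_0,C_0]$.

**Assumption P (Order).** We have $p=\lfloor n^\theta\rfloor$ and $n^{-\nu}\le\epsilon\le1/2$, where
$$
0<\theta<\theta^*=1-\frac4q-\frac2{2\beta-1},\qquad \nu=\frac{\theta^*-\theta}{200}.
$$

The constants $q,\beta,\theta,C_0$ are fixed, and everything else may depend on $n$. For a given $\epsilon=\epsilon_n$, write $\mathcal X_n$ for the class of processes satisfying these assumptions. Our results hold along every sequence in $\mathcal X_n$, and hence uniformly.

The moment and dependence conditions in Assumption R are those of GGL. At $q=12$ and $\beta=7$ one has $\theta^*=20/39>1/2$, whereas the corresponding exponent in GGL is $1/8$. If all moments exist and dependence decays geometrically, every $\theta<1$ is allowed. The filter need not be smooth, and its coefficients need not decay.

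Some continuous component in (2.1) is unavoidable, because the autocorrelations of a discrete series are discrete. If the data do not contain the term $\epsilon g_t$, the statistician can add it. This preserves the null hypothesis and multiplies every $\rho_j$ by the same factor $1-O(\epsilon^2)$.

## 3. Joint distribution of the squared autocorrelations

We consider alternatives such that, for some fixed $c>0$,
$$
\sum_{j=1}^p\rho_j^2\le n^{-1/2-c}. \tag{3.1}
$$
The Box–Pierce test of order $p$ is consistent when $\sum_j\rho_j^2\gg p^{1/2}/n$, see Lemma A.1. For small $c$, (3.1) therefore covers the null and every alternative for which testing is an issue.

**Theorem 1.** *Let $X\in\mathcal X_n$ satisfy (3.1), and let $Y_j$ be as in (1.1).*

*(i) If $k_n\to\infty$, however slowly, then*
$$
d_{TV}\Big((\widehat Y_j^2)_{k_n<j\le p},\ (Y_j^2)_{k_n<j\le p}\Big)\to0 .
$$
*If the $u_t$ are i.i.d., this also holds with $k_n=0$.*

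*(ii) If $\epsilon$ is fixed, the laws of $(\widehat Y_j^2)_{1\le j\le p}$ and $(Y_j^2)_{1\le j\le p}$ are mutually contiguous.*

By part (i), any procedure based on the squared autocorrelations beyond lag $k_n$ has the asymptotic level and power that it has for independent chi-square variables. No continuity is required, so thresholding, higher criticism and arbitrary order selection rules are covered. The first lags must be excluded in general, because their variances depend on the fourth cumulants of the noise.

Part (ii) brings these lags back for all events whose probability tends to zero or one. For example, GGL prove that their selected order equals one with probability tending to one under the null. For the Box–Pierce kernel and data (2.1), this now follows from the classical law of the iterated logarithm, with maximal order $n^\theta$.

The next result shows that the squares are essential, and that the number of lags cannot be proportional to $n$.

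**Proposition 1.** *Let the $X_t$ be i.i.d. $N(0,1)$.*

*(i) If $p/n^{1/2}\to\infty$ and $p\le n/2$, then $d_{TV}\big((\widehat Y_j)_{j\le p},(\xi_j)_{j\le p}\big)\to1$.*

*(ii) If $p=\lfloor n/10\rfloor$, then $\liminf_n d_{TV}\big((\widehat Y_j^2)_{j\le p},(\xi_j^2)_{j\le p}\big)>0$.*

## 4. Minimax optimality and sparse alternatives

Call $\mathcal A_n\subset\mathbb R^p$ *sign-symmetric* if it is invariant under changes of sign of the coordinates. Examples are the classes of GGL, ellipsoids and $\ell^r$ balls with a ball around zero removed, and arbitrary unions of these.

In model (1.1), let $\pi_n(\alpha,k)$ be the maximin power against $\mathcal A_n$ of level $\alpha$ tests of $\rho=0$ that use only $(Y_j)_{j>k}$. Minimal power over an empty set is taken to be one.

**Theorem 2.** *Let $\mathcal A_n$ be sign-symmetric and $\alpha\in(0,1)$.*

*(i) Consider any tests based on $X_1,\dots,X_n$ that have asymptotic level $\alpha$ for i.i.d. $N(0,1)$ data. Their minimal power is at most $\pi_n(\alpha,0)+o(1)$ over the Gaussian $MA(p)$ processes with variance one, spectral density in $[1/2,2]$ and $\rho\in\mathcal A_n$.*

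*(ii) For any $k_n\to\infty$, there are tests with size at most $\alpha+o(1)$ over $\{X\in\mathcal X_n:\rho=0\}$ and minimal power at least $\pi_n(\alpha,k_n)-o(1)$ over $\{X\in\mathcal X_n:\rho\in\mathcal A_n\}$.*

*(iii) Let $\epsilon$ be fixed. If $\pi_n(\alpha,0)\to1$ for every $\alpha$, there are tests whose two error probabilities tend to zero uniformly over the two sets in (ii).*

For large $C_0$, the class $\mathcal X_n$ contains the Gaussian processes of part (i). Parts (i) and (iii) then say that consistent detection is possible in three problems simultaneously or in none: the sequence model, the Gaussian time series, and the robust problem.

Parts (i) and (ii) give the exact maximin power whenever the first lags carry no signal. This is the case if $\sup_{\mathcal A_n}n^{1/2}|\rho_j|\to0$ for each fixed $j$, since $Y_1,\dots,Y_{k_n}$ can then be replaced by pure noise for slowly growing $k_n$. Because unions are allowed, the theorem also applies to adaptive testing in the sense of Spokoiny (1996).

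We now settle the sparse case left aside by GGL. Their class is
$$
\mathcal A_n=\big\{\rho:\ \#\{j\le P_n:|\rho_j|\ge\rho_n^*\}\ge N_n\big\}.
$$
Let $P_n\to\infty$ with $P_n\le p$, and take
$$
N_n=\lceil P_n^{1-b}\rceil,\quad \tfrac12<b<1,\qquad \rho_n^*=\Big(\frac{2r\ln P_n}{n}\Big)^{1/2}.
$$
Define $r^*(b)=b-1/2$ for $b\le3/4$ and $r^*(b)=(1-\sqrt{1-b})^2$ for $b>3/4$.

**Corollary 1.** *If $r>r^*(b)$ and $\epsilon$ is fixed, some test has vanishing error probabilities uniformly over the weak white noises in $\mathcal X_n$ and the processes in $\mathcal X_n$ with $\rho\in\mathcal A_n$. If $r<r^*(b)$, every test of asymptotic level $\alpha$ has minimal power at most $\alpha+o(1)$, even for Gaussian data.*

Since $\epsilon$ can be as small as we like, the boundary is the same for series observed without Gaussian error.

## 5. Concluding remarks

The Gaussian sequence model is a valid description of the squared correlogram of a dependent, non-Gaussian series, well past the point where it fails for the correlogram itself. It determines the behavior of individual tests and the limits of detection.

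Three questions remain open. We have treated observed series and not residuals. The exponent $\theta^*$ is not claimed to be optimal for given $q$ and $\beta$, and for the sum of squares and the maximum Xiao and Wu (2014) need fewer moments. Finally, we do not know whether Theorem 1 extends to every $p=o(n)$.

## Supplementary Material A: proofs of main results

Constants $C$ may depend on the constants in the assumptions and on fixed orders of moments, cumulants or derivatives, but not on $n$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{op}$ and $\|\cdot\|_*$ for the operator and nuclear norms. A symmetric matrix is *well conditioned* if its eigenvalues lie in $[1/C,C]$.

Put $\sigma_j^2=1-j/n$ and
$$
Z_j(x)=n^{-1/2}\sum_{t=1}^{n-j}x_tx_{t+j},\qquad 0\le j\le p .
$$
Then $y\cdot Z(x)=x^\top S_yx/(2n^{1/2})$, where $S_y=\sum_jy_jS_j$, $S_0=2I$, and $S_j$ has ones on the diagonals $\pm j$ and zeros elsewhere. We have $\|S_j\|_{op}\le2$ and $n|y|^2\le|S_y|^2\le4n|y|^2$.

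For $G\sim N(0,V)$, the $k$th cumulant tensor of $Z(G)$ is
$$
\kappa_k^G[y_1,\dots,y_k]=\tfrac12n^{-k/2}\sum\mathrm{tr}\big(S_{y_1}VS_{y_{i_2}}V\cdots S_{y_{i_k}}V\big), \tag{A.1}
$$
where the sum is over the orderings $(i_2,\dots,i_k)$ of $2,\dots,k$. Let $\mathbf e_j$ be the basis vectors. If $\|V\|_{op}\le C$, bounding two factors in Euclidean norm and the others in operator norm gives
$$
\big|\kappa_k^G[y,y',\mathbf e_{j_3},\dots,\mathbf e_{j_k}]\big|\le Cn^{1-k/2}|y||y'| . \tag{A.2}
$$

The following three results are proved in Supplementary Material B.

**Proposition A.1.** *Let $X\in\mathcal X_n$ satisfy (3.1), and let $G$ be the centered Gaussian process with the same covariances.*

*(i) The total variation distance between $(n^{1/2}\widehat r_j)_{1\le j\le p}$ and $(Z_j(X)/R_0)_{1\le j\le p}$ tends to zero.*

*(ii) Let $\mathcal J=\{k_n+1,\dots,p\}$. If $k_n\to\infty$, or if the $u_t$ are i.i.d., then $d_{TV}(Z_{\mathcal J}(X),Z_{\mathcal J}(G))\to0$.*

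*(iii) If $\epsilon$ is fixed and $\mathcal J=\{1,\dots,p\}$, these two laws are mutually contiguous.*

**Proposition A.2.** *Let $G$ be a Gaussian $MA(p)$ process with variance one and spectral density in $[1/C,C]$, satisfying (3.1). Then, uniformly over such processes,*
$$
d_{TV}\big((|Z_j(G)|/\sigma_j)_{1\le j\le p},(|Y_j|)_{1\le j\le p}\big)\to0 .
$$

**Lemma A.1.** *For $X\in\mathcal X_n$,*
$$
\sum_{j=1}^p(n\widehat r_j^2-\sigma_j^2)=n|\rho|^2(1+o_{\mathbb P}(1))+O_{\mathbb P}(p^{1/2}).
$$

### A.1. Proof of Theorem 1

Note that $\widehat Y_j=n^{1/2}\widehat r_j/\sigma_j$. Apply Proposition A.1(i), then Proposition A.1(ii) or (iii), and finally Proposition A.2 to $G/R_0^{1/2}$. ∎

### A.2. Proof of Proposition 1

By (A.1) with $V=I$, the covariance matrix of $(Z_1,\dots,Z_p)$ is $\mathrm{diag}(\sigma_j^2)$. A cumulant of order $k$ lies in $[0,Cn^{1-k/2}]$, and vanishes unless some signed sum of its lags is zero.

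(i) We use an analogue of the signed triangle count of Bubeck et al. (2016),
$$
T=\sum_{i<j,\ i+j\le p}Z_iZ_jZ_{i+j}.
$$
Each term has mean $2(n-i-j)n^{-3/2}$, so $\mathbb ET\ge p^2/(Cn^{1/2})$.

Expand the covariance of two terms in cumulants. Partitions into three pairs force the two triples to coincide, and contribute $O(p^2)$. Partitions of type $(3,3)$ or $(4,2)$ have weight $O(1/n)$ and force a lag of one triple to be a signed sum of lags of the other, so they contribute $O(p^3/n)$. Sixth cumulants contribute $O(p^4/n^2)$. Hence $\mathrm{Var}\,T=O(p^2)$, and $T/(p\widehat R_0^3)\to\infty$ in probability. This ratio is a function of $\widehat Y$, and the same function of $\xi$ is $O_{\mathbb P}(1)$.

(ii) Let $Q=\sum_{j=1}^pZ_j^2$ and $Q'=Q/\widehat R_0^2=\sum_j\sigma_j^2\widehat Y_j^2$. By spherical symmetry, $Q'$ is independent of $\widehat R_0$. Since $\mathbb E\widehat R_0^2=1+2/n$ and $\mathbb E\widehat R_0^4=1+12/n+O(n^{-2})$,
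$$
\mathrm{Var}\,Q'=\mathrm{Var}\,Q-8(\mathbb EQ)^2/n+O(1).
$$
Now $\mathbb EQ\le p$, and (A.1) gives $\kappa_4^G(i,i,j,j)\ge12(n-2p)/n^2$. Therefore
$$
\mathrm{Var}\,Q'\ge2\sum_j\sigma_j^4+1.6\,p^2/n-O(1).
$$
So the variances of $p^{-1/2}\sum_j\sigma_j^2(\widehat Y_j^2-1)$ and $p^{-1/2}\sum_j\sigma_j^2(\xi_j^2-1)$ differ by at least $0.16-o(1)$. Both variables have bounded fourth moments, by Gaussian hypercontractivity applied to $Q-\mathbb EQ$ and the moments of $\widehat R_0^{-2}-1$. Their total variation distance thus stays away from zero. ∎

### A.3. Proof of Theorem 2

Take $c=(1-\theta)/4$, so that $n^{1/2-c}/p^{1/2}\to\infty$.

*Parts (ii) and (iii).* Let $\phi^{BP}$ reject when $\sum_j(n\widehat r_j^2-\sigma_j^2)>n^{1/2-c}/2$. By Lemma A.1 its size tends to zero, and its power tends to one uniformly over the alternatives that violate (3.1).

For (ii), take a level $\alpha$ test based on $(Y_j)_{j>k_n}$ with minimal power at least $\pi_n(\alpha,k_n)-1/n$. For (iii), take a test based on all the $Y_j$ with vanishing errors. Averaging over sign changes makes it a function $\phi$ of the squares, without changing its size or lowering its minimal power. Theorem 1 shows that $\max\{\phi(\widehat Y),\phi^{BP}\}$ has the required properties.

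*Part (i). Step 1: a prior.* Let $\mathcal A_n'$ consist of the $\rho\in\mathcal A_n$ that satisfy (3.1) and $n^{1/2}\max_j|\rho_j|\le\ln n$. In model (1.1), the chi-square and maximum tests detect $\mathcal A_n\setminus\mathcal A_n'$ with vanishing errors. Hence the maximin power against $\mathcal A_n'$ is $\pi_n(\alpha,0)+o(1)$, and we may assume that $\mathcal A'_n$ is not empty.

By the minimax theorem, there is a finitely supported prior $\Pi$ on $\mathcal A_n'$ under which the best average power at level $\alpha$ in (1.1) is at most $\pi_n(\alpha,0)+o(1)$. This best power is convex in $\Pi$, so $\Pi$ can be taken invariant under sign changes.

*Step 2: the likelihood ratio.* Put $B=\sum_{j\ge1}\rho_jS_j$. Call $\rho$ *good* if
$$
\sup_\lambda\Big|2\sum_j\rho_j\cos j\lambda\Big|\le|\rho|\ln n\qquad\text{and}\qquad|\mathrm{tr}B^3|\le n^{-c/2}.
$$
Under $\Pi$ the signs are independent given the magnitudes. The first condition therefore holds with probability tending to one, by the Salem–Zygmund inequality. Also $\mathrm{tr}B^3=6\sum_{i,j}(n-i-j)\rho_i\rho_j\rho_{i+j}$, whose conditional second moment is at most $Cn^2|\rho|^4\max_j\rho_j^2\le Cn^{-2c}\ln^2n$. So $\Pi(\text{good})\to1$.

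For good $\rho$ and large $n$, the matrix $I+B$ is the covariance of a process allowed in (i), and $\mathrm{tr}B^4\le n|\rho|^4\ln^4n\to0$. The log likelihood ratio against $N(0,I)$ is
$$
\ln\ell_\rho=\tfrac12X^\top BX-\tfrac12X^\top B^2(I+B)^{-1}X-\tfrac12\ln\det(I+B).
$$
Under $N(0,I+B)$, the second quadratic form has mean $\mathrm{tr}B^2$ and variance $2\,\mathrm{tr}B^4$. Moreover $\ln\det(I+B)=-\frac12\mathrm{tr}B^2+o(1)$. With $y_j=Z_j/\sigma_j$ we obtain, uniformly over good $\rho$ and under the corresponding alternative,
$$
\ln\ell_\rho=\sum_j(n-j)^{1/2}\rho_jy_j-\tfrac12\sum_j(n-j)\rho_j^2+o_{\mathbb P}(1). \tag{A.3}
$$
The leading term is the log likelihood ratio of (1.1), evaluated at $y$.

*Step 3: comparison.* Let $\Lambda(y)$ be the $\Pi$-average of the likelihood ratios of (1.1). It depends only on the $|y_j|$. For any tests $\phi_n$ and fixed $t,\eta>0$, (A.3) gives
$$
\int_{\rm good}\mathbb E_\rho\phi_n\,d\Pi\le\int_{\rm good}\mathbb P_\rho(\Lambda>t)\,d\Pi+e^\eta\,\mathbb E_0\big[\phi_n\Lambda\,\mathbb I(\Lambda\le t)\big]+o(1).
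$$
In the last expectation, replace $\phi_n$ by its conditional expectation $\phi_n'$ given the $|y_j|$. By Proposition A.2, both terms on the right can then be computed in model (1.1), up to $o(1)$.

In that model their sum is at most $e^\eta$ times the average power of $\max\{\phi_n',\mathbb I(\Lambda>t)\}$. This test has size at most $\alpha+1/t+o(1)$. Scaling it down to size $\alpha$ shows that its average power is at most $\pi_n(\alpha,0)+1/(t\alpha)+o(1)$. Let $t\to\infty$ and $\eta\to0$. ∎

### A.4. Proof of Corollary 1

Consider $P$ independent normal variables with unit variance, of which at least $P^{1-b}$ have a mean of absolute value at least $(2r\ln P)^{1/2}$. As $P\to\infty$, the maximin power at level $\alpha$ tends to $1$ if $r>r^*(b)$ and to $\alpha$ if $r<r^*(b)$. See Ingster (1997), Ingster and Suslina (2003, Chapter 8) and Donoho and Jin (2004). Since $\sigma_j\to1$ uniformly in $j\le p$, Theorem 2(i) and (iii) apply. ∎

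## Supplementary Material B: proofs of intermediary results

Put
$$
m=\lceil n^{1/(2\beta-1)+\nu}\rceil,\qquad M=n^{1/q+\nu},\qquad \delta=n^{-20\nu}.
$$
Assumption P gives $m\le Cn^{1/12}$, $M\le n^{1/11}$, $\delta\ge n^{-1/10}$ and
$$
mM^2(p/n)^{1/2}\le Cn^{-97\nu}. \tag{B.1}
$$
For a random tensor, $T\prec b$ means that $(\mathbb E|T|^r)^{1/r}\le C_rb$ for every $r$, uniformly in any parameters on which $T$ depends.

### B.1. Reduction to bounded $m$-dependent noise

**Lemma B.1.** *There is a centered stationary process $\bar u_t$, a function of $e_{t-m},\dots,e_t$ with $|\bar u_t|\le2M$, which has the following properties. It can be taken i.i.d. if $u$ is.*

*(i) For every $d\ge2$,*
$$
\sum_{t_2,\dots,t_d}|\mathrm{cum}(\bar u_0,\bar u_{t_2},\dots,\bar u_{t_d})|\le C_dn^{(d-4)_+/5}.
$$
*For $d=4$, the part of this sum with $|t_2|>k$ is at most $C/(k+1)$.*

*(ii) Define $\bar X$ by (2.1) with $\bar u$ in place of $u$, and let $\bar G$ be Gaussian with the covariances of $\bar X$. For samples of size $n$, $d_{TV}(X,\bar X)\to0$ and $d_{TV}(G,\bar G)\to0$. The spectral densities of $X$ and $\bar X$ differ by $o(n^{-1/2})$ in $L^2$ and by $o(1)$ uniformly.*

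*Proof.* Let $\tilde u_t=\mathbb E[u_t\mid e_{t-m},\dots,e_t]$. Clip $\tilde u_t$ to $[-M,M]$ and center it to obtain $\bar u_t$. Neither operation increases the dependence coefficients in Assumption R. By Burkholder's inequality, each of $u_t,\tilde u_t,\bar u_t$ is within $Cr^{1/2-\beta}$ in $L^q$ of its conditional expectation given the last $r$ innovations.

(i) Let $d\le7$, and let $r$ be the largest gap between the ordered dates. Replace the variables after the gap by these conditional expectations. The cumulant then vanishes, so by Hölder's inequality the original cumulant is $O((1+r)^{1/2-\beta})$. There are $O((1+r)^{d-2})$ such tuples, and $\beta\ge7$. This proves both claims for $d\le7$.

For $d\ge8$, only $O(m^{d-1})$ cumulants are nonzero, and each is $O(M^{(d-12)_+})$. The claim follows from $(d-1)/12+(d-12)_+/11\le(d-4)/5$.

(ii) We have $\|u_t-\tilde u_t\|_q\le Cn^{-1/2-6\nu}$. With probability $1-O(nM^{-q})$ no clipping occurs in the sample, and the centering constant is $O(M^{1-q})$. Hence $|X-\bar X|=O_{\mathbb P}(n^{-6\nu})=o_{\mathbb P}(\epsilon)$. Given the $e_t$, both samples are normal with covariance $\epsilon^2I$, so $d_{TV}(X,\bar X)\to0$.

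The inequality $|f_u^{1/2}-f_{\tilde u}^{1/2}|\le f_{u-\tilde u}^{1/2}$ gives $\|f_u-f_{\tilde u}\|_{L^2}=o(n^{-1/2})$. Clipping changes each of the $2m+1$ autocovariances by $O(M^{2-q})=O(n^{-5/6})$. So $\|f_{\bar u}-1\|_{L^2}=o(n^{-1/2})$. Since $f_{\bar u}$ is a trigonometric polynomial of degree $m$, it also tends to $1$ uniformly. The covariance matrices of $G$ and $\bar G$ are therefore well conditioned and differ by $o(1)$ in Euclidean norm, which gives $d_{TV}(G,\bar G)\to0$. ∎

By the Fejér–Riesz theorem, there is a Gaussian $MA(m)$ process $\bar w$ with the covariances of $\bar u$. Take it independent of everything else. From now on $X$ denotes (2.1) with $u$ replaced by
$$
v=\bar u\cos\tau+\bar w\sin\tau,\qquad 0\le\tau\le\pi/2 .
$$
Let $Z=Z(X)$ have mean $\mu$ and cumulant tensors $\kappa_k$. A dot denotes $d/d\tau$. The covariance matrix $V$ of $X$ is well conditioned, and neither $V$ nor $\mu$ depends on $\tau$. Boundedness of $\bar u$ will be used only through $v_t\prec M$. Sections B.2–B.4 therefore also apply when $v$ is i.i.d. $N(0,1)$.

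### B.2. Cumulants

Collect the variables $v_t$ $(1-p\le t\le n)$ and $g_t$ $(1\le t\le n)$ in one family $(\eta_s)$. Each index $s$ has a date and a type. Then $X=\sum_s\eta_sb_s$, where the matrix with columns $b_s$ has bounded operator norm, and
$$
Z=\sum_{s,t}a(s,t)\eta_s\eta_t,\qquad y\cdot a(s,t)=\frac{b_s^\top S_yb_t}{2n^{1/2}} .
$$
The vector $a(s,t)$ is symmetric in $s,t$, and vanishes if their dates differ by more than $2p$.

Each $b_s$ is $\epsilon$ times a basis vector, or a run of consecutive filter coefficients. Its Fourier transform is therefore $O(\ln n)$ uniformly and $O(1)$ in $L^4$, by the bound on Lebesgue constants and the theorem of M. Riesz (Zygmund 2002). Parseval's identity gives
$$
|a(s,t)|\le Cn^{-1/2},\qquad \sum_t(y\cdot a(s,t))^2\le C|y|^2\frac{\ln^2n}{n}. \tag{B.2}
$$
Only $O(p)$ indices $t$ contribute to the last sum. By duality and Minkowski's inequality, for any random tensors $T_t$ and any $r\ge2$,
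$$
\Big\|\sum_ta(s,t)\otimes T_t\Big\|_r\le\varrho\max_t\|T_t\|_r,\qquad \varrho=C(p/n)^{1/2}\ln n . \tag{B.3}
$$
By (B.1), $mM^2\varrho\le C\delta$.

**Lemma B.2.** *For $k\ge2$,*
$$
|\kappa_k-\kappa_k^G|+|\dot\kappa_k|\le C\delta^{k-2},\qquad |\kappa_k[y]|\le C\delta^{k-2}|y|,
$$
*where $[y]$ denotes contraction of one index. In particular, $y\cdot(Z-\mu)\prec|y|$. Moreover, $\kappa_2=\kappa_2^G+\Delta\cos^4\tau$, where $\kappa_2^G$ is well conditioned and $\|\Delta\|_*\le C$.*

*Proof.* By Brillinger (2001, Theorem 2.3.2), $\mathrm{cum}(\eta_{s_1}\eta_{t_1},\dots,\eta_{s_k}\eta_{t_k})$ is a sum of products of cumulants, one for each indecomposable partition of the table with rows $(s_i,t_i)$. Partitions with a singleton vanish, and partitions into pairs give $\kappa_k^G$. Any other partition contributes a power of $\cos\tau$ times a fixed tensor $T$.

Suppose it has $h\le k-1$ sets, of sizes $d_1,\dots,d_h$, and put $l=k-h-1$. Then $\sum_i(d_i-2)=2l+2$, so $\sum_i(d_i-4)_+\le2l$. Within each set, fix the types and the differences between dates. By stationarity this fixes the product of cumulants. By Lemma B.1(i), the absolute values of these products sum to at most $Cn^{2l/5}$.

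It remains to sum $\bigotimes_ia(s_i,t_i)$ over the positions of the $h$ sets. By indecomposability, the sets can be ordered so that each one after the first is joined by a row to an earlier one. Use the triangle inequality for the first position, (B.3) for each later position, and the first bound in (B.2) for the other $l+2$ rows. This yields
$$
|T|\le Cn^{2l/5}\,n\,\varrho^{h-1}\,n^{-(l+2)/2}=C\varrho^{h-1}n^{-l/10}\le C\delta^{k-2}.
$$
Next, (A.2) gives $|\kappa_k^G[y]|\le C(p/n)^{(k-2)/2}|y|$. The moment bound follows from the cumulant bounds.

For $k=2$, (A.1) shows that $\kappa_2^G$ is well conditioned. The only other partition gives
$$
\Delta=\sum_{s,t,s',t'}\mathrm{cum}(\bar u_s,\bar u_t,\bar u_{s'},\bar u_{t'})\,a(s,t)\otimes a(s',t'), \tag{B.4}
$$
so $\|\Delta\|_*\le C$ by (B.2). ∎

### B.3. Integration by parts

Define the $n\times(p+1)$ matrix $J(x)$ by $J(x)y=n^{-1/2}S_yx$, the gradient of $y\cdot Z(x)$. It is linear in $x$, and $\|J(x)\|_{op}\le C(p/n)^{1/2}|x|$. Put $\Gamma=J(X)^\top J(X)$. Let $\xi'$ be an independent standard normal vector.

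**Lemma B.3.** *The matrix $\mathbb E\Gamma$ is well conditioned, $\|\Gamma-\mathbb E\Gamma\|_{op}\prec\delta$, and $d_{TV}(Z,Z+n^{-3}\xi')\to0$.*

*Proof.* The first claim follows from $y^\top\mathbb E\Gamma y=\mathrm{tr}(S_yVS_y)/n$.

Extend $X$ by zero. Then $S_yX$ is the restriction to $[1,n]$ of a convolution. The squared norm of the full convolution, divided by $n$, is a Toeplitz form with symbol $\widehat f(\lambda)=\sum_{|j|\le2p}\widehat R_{|j|}e^{ij\lambda}$. The omitted terms involve only the first and last $p$ observations. They are at most
$$
\frac{C|y|^2}{n}\Big(\sup_\lambda\Big|\sum_{t\le p}X_te^{it\lambda}\Big|^2+\sup_\lambda\Big|\sum_{t>n-p}X_te^{it\lambda}\Big|^2\Big).
$$
At fixed $\lambda$, Lemma B.2 with $2p$ lags gives $\widehat f-\mathbb E\widehat f\prec(p/n)^{1/2}$. Splitting into independent subsequences gives $\sum_sx_s\eta_s\prec m^{1/2}M|x|$ for any deterministic $x$. So $X_t\prec m^{1/2}M$, and the two Fourier sums are $\prec(mp)^{1/2}M$. The supremum of a trigonometric polynomial of degree $2p$ is at most $Cp^{1/r}$ times its $L^r$ norm. Taking $r$ large and using (B.1) proves the second claim.

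For the third claim, let $\lambda_0$ be the least eigenvalue of $\mathbb E\Gamma$. Let $\chi$ be a Lipschitz function of $\|\Gamma-\mathbb E\Gamma\|_{op}$ with values in $[0,1]$, equal to $1$ below $\lambda_0/4$ and to $0$ above $\lambda_0/2$. For fixed $x\in\mathbb R^{p+1}$, the vector field $\epsilon^{-1}\chi J\Gamma^{-1}x$ is bounded by $C|x|/\epsilon$ and is $C|x|$-Lipschitz in $g$. Integrating by parts in $g$ along this field gives $|\mathbb E\chi\,\partial_x\phi(Z)|\le Cn|x|$ for smooth $\phi$ bounded by one. Hence $d_{TV}(Z,Z+x)\le Cn|x|+C\delta$. Take $x=n^{-3}\xi'$. ∎

It is therefore enough to consider *test functions* $\phi(z)=\mathbb E\phi_0(z+n^{-3}\xi')$ with $|\phi_0|\le1$. They satisfy $|\nabla^k\phi|\le Cn^{4k}$.

**Lemma B.4.** *Let $\zeta$ be a standard normal vector independent of all other randomness. Let the vector $W$ and the tensor $T\prec b$ be polynomials of bounded degree in $\zeta$. Write $\nabla_\zeta(y\cdot W)=\epsilon\mathsf Jy$, and suppose that $\|\mathsf J^\top\mathsf J-\Gamma_0\|_{op}\prec\delta$ for a deterministic well conditioned $\Gamma_0$. Then, for every test function,*
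$$
|\mathbb E\langle\nabla^k\phi(W),T\rangle|\le C\epsilon^{-k}b .
$$

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Put $N=I-\mathsf J^\top\mathsf J\Gamma_0^{-1}$, so that $\|N\|_{op}\prec\delta$. With matrices acting on the last index,
$$
T=\mathsf J^\top U+N^LT,\qquad U=\mathsf J\Gamma_0^{-1}\sum_{i<L}N^iT\prec b .
$$
The term $N^LT$ contributes $O(n^{4k}\delta^Lb)$, which is $O(b)$ for a large fixed $L$. By Gaussian integration by parts, the other term contributes $\epsilon^{-1}\mathbb E\langle\nabla^{k-1}\phi(W),T'\rangle$, where $T'=\sum_t(\zeta_tU_t-\partial_tU_t)$.

If $U$ has degree $D$, its Hermite expansion gives $\mathbb E_\zeta|T'|^2\le(D+1)\mathbb E_\zeta|U|^2$. Gaussian hypercontractivity, whose constants do not depend on the dimension, then gives $T'\prec b$. ∎

Divide time into blocks of $m$ dates. Let $\omega_i$ collect the innovations of $v$ and the $g_t$ in block $i$. Each $\eta_s$ is influenced by at most two blocks, and each block influences $O(m)$ indices. A superscript $(i)$ indicates that $\omega_i$ is replaced by an independent copy. Put
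$$
D_i=Z^{(i)}-Z=\sum_{s,t}a(s,t)\big(\eta_s^{(i)}-\eta_s\big)\big(\eta_t^{(i)}+\eta_t\big). \tag{B.5}
$$

Lemma B.4 applies to $W=Z$ with $\zeta=g$. It also applies to $W=Z+\lambda D_i$, $0\le\lambda\le1$, with $\zeta$ made of the $g_t$ outside block $i$. Indeed, $\mathsf J$ is then $J(X)+\lambda J(X^{(i)}-X)$ with at most $m$ rows deleted. Both modifications of $J(X)$ have norm $\prec mM(p/n)^{1/2}\le C\delta$.

Call a smooth function $F$ *$A$-regular* if its derivatives grow at most polynomially and
$$
|\mathbb E\langle\nabla^kF(Z+\lambda D_i),T\rangle|\le CA\epsilon^{-k}b
$$
for each fixed $k$, all $i$ and $\lambda$, and every $T\prec b$ that is a polynomial of bounded degree in $g$. A test function $\phi$ is $1$-regular, and $\nabla\phi$ is $\epsilon^{-1}$-regular. By Leibniz's rule and Lemma B.2, $z\mapsto\phi(z)\,y\cdot(z-\mu)$ is $|y|$-regular.

### B.4. The cumulant expansion

**Lemma B.5.** *Let $T_0$ be $Z$ or $\dot Z$, and let $F:\mathbb R^{p+1}\to\mathbb R^{p+1}$ be $A$-regular. For each fixed $K\ge1$,*
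$$
\mathbb E\langle F(Z),T_0\rangle=\sum_{k=0}^{K-1}\frac1{k!}\big\langle\mathbb E\nabla^kF(Z),\mathrm{cum}(T_0,\underbrace{Z,\dots,Z}_{k})\big\rangle+O\big(An^2(\delta/\epsilon)^K\big).
$$

*Proof.* A *tree sum of order $k$* is a random tensor
$$
T=\sum a(s_0,t_0)\otimes\cdots\otimes a(s_k,t_k)\,h(s_0,t_0,\dots,s_k,t_k)
$$
whose coefficients satisfy three conditions:

1. $h$ depends only on blocks that influence one of its indices.
2. $h=0$ unless each $s_l$, $l\ge1$, shares an influencing block with an earlier index.
3. $h\prec M^{2k+2}$, and $h$ is a polynomial of bounded degree in $g$.

Both choices of $T_0$ are tree sums of order $0$. Sum over the indices in the order written. Use the triangle inequality for the $O(n)$ values of $s_0$ and the $O(m)$ values of each later $s_l$, and use (B.3) for each $t_l$. Conditions 2 and 3 alone give
$$
T\prec n\varrho(m\varrho)^kM^{2k+2}\le Cn\delta^k . \tag{B.6}
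$$

Put $\mathcal P_iT=\mathbb E[T\mid\omega_j,j\le i]-\mathbb E[T\mid\omega_j,j<i]$. This has mean zero with respect to $\omega_i$, on which $Z^{(i)}$ does not depend. Hence
$$
\mathbb E\langle\nabla^kF(Z),T\rangle=\langle\mathbb E\nabla^kF(Z),\mathbb ET\rangle+\sum_i\mathbb E\langle\nabla^kF(Z)-\nabla^kF(Z^{(i)}),\mathcal P_iT\rangle .
$$
Expand $\nabla^kF(Z^{(i)})$ around $Z$ by Taylor's formula. The last sum becomes
$$
\sum_{r=1}^{K-k-1}\mathbb E\langle\nabla^{k+r}F(Z),T_r\rangle+\text{remainder},\qquad T_r=-\frac1{r!}\sum_i\mathcal P_iT\otimes\mathbb E[D_i^{\otimes r}\mid\omega].
$$
Each $T_r$ is a tree sum of order $k+r$. Indeed, $\mathcal P_ih=0$ unless block $i$ influences an index of $h$. By (B.5), block $i$ must also influence each new index $s_l$. In particular, at most two values of $i$ contribute to any coefficient.

The remainder is a sum over $i$ of integrals in $\lambda$, with bounded weights, of
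$$
\mathbb E\big\langle\nabla^KF(Z+\lambda D_i),\mathcal P_iT\otimes D_i^{\otimes(K-k)}\big\rangle .
$$
The tensor here satisfies conditions 2 and 3 at order $K$. By (B.6) and regularity, the remainder is $O(An^2(\delta/\epsilon)^K)$.

Iterating finitely many times, we obtain
$$
\mathbb E\langle F(Z),T_0\rangle=\sum_{k<K}\langle\mathbb E\nabla^kF(Z),B_k\rangle+\mathrm{Rem}(F),
$$
where the $B_k$ are deterministic and do not depend on $F$. The term $\mathrm{Rem}(F)$ involves only $\nabla^KF$ and has the stated order.

The same identity holds for polynomials $F$ of degree less than $K$, with zero remainder. For these, the relation between moments and cumulants gives the formula of the lemma exactly. As $F$ ranges over such polynomials, the $\mathbb E\nabla^kF(Z)$ range over all tensors that are symmetric in the derivative indices. So the symmetrization of $B_k$ is $\mathrm{cum}(T_0,Z,\dots,Z)/k!$. ∎

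Since $\delta/\epsilon\le n^{-19\nu}$, we fix $K$ so large that the remainder is $O(An^{-2})$.

### B.5. Proof of Proposition A.1

By Lemma B.1, it suffices to prove (i) at $\tau=0$, and to compare $\tau=0$ with $\tau=\pi/2$ in (ii) and (iii). In Steps 1–3, vectors and matrices are restricted to $\mathcal J$, and $\Sigma_\tau$ is the covariance matrix of $Z_{\mathcal J}$.

*Step 1: the covariance.* In case (iii), orthogonality gives $\mathrm{Var}(y\cdot Z)\ge\epsilon^4\mathrm{Var}(y\cdot Z(g))$. So $\Sigma_\tau$ is well conditioned.

In case (ii), take indices of type $v$ with dates $s,t\in[1,n-p]$ and $|s-t|\le k_n$. For $j>k_n$,
$$
2n^{1/2}a(s,t)_j=R_0(\rho_{j+s-t}+\rho_{j-s+t}).
$$
Bound the other pairs in (B.4) by (B.2). By Lemma B.1(i),
$$
\|\Delta\|_*\le C\Big(|\rho|+\frac pn+\frac1{k_n+1}\Big),
$$
and the last term is absent for i.i.d. noise. Thus $\|\Delta\|_*\to0$, and $\Sigma_\tau$ is again well conditioned.

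*Step 2: a differential equation.* Apply Lemma B.5 with $T_0=\dot Z$ and $F=\nabla\phi$. The symmetrization of $\mathrm{cum}(\dot Z,Z,\dots,Z)$ is $\dot\kappa_{k+1}/(k+1)$, and $\dot\mu=0$. By Lemma B.2,
$$
\frac d{d\tau}\mathbb E\phi(Z)=\tfrac12\langle\mathbb E\nabla^2\phi(Z),\dot\Sigma_\tau\rangle+O(\delta\epsilon^{-3}). \tag{B.7}
$$

For a unit vector $x$, let $H(z)=x^\top\Sigma_\tau^{-1}(z-\mu)$. Lemma B.5 with $T_0=Z$ and Lemma B.2 show that, for any scalar $A$-regular $F$,
$$
\mathbb E[FH]=\mathbb E\partial_xF+O(A\delta\epsilon^{-2}).
$$
Use this with $F=\partial_x\phi$ and with $F=\phi H$ to get
$$
\mathbb E\partial_x^2\phi=\mathbb E\big[\phi\,(H^2-x^\top\Sigma_\tau^{-1}x)\big]+O(\delta\epsilon^{-3}).
$$
Insert the spectral decomposition $\Delta=\sum_i\lambda_ix_ix_i^\top$ in (B.7). Since $\sum_i|\lambda_i|\le C$,
$$
\frac d{d\tau}\mathbb E\phi(Z)=\mathbb E[\phi(Z)s_\tau(Z)]+o(1),\qquad s_\tau=\frac12\frac{d\cos^4\tau}{d\tau}\sum_i\lambda_i\big(H_i^2-x_i^\top\Sigma_\tau^{-1}x_i\big),
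$$
uniformly in $\phi$ and $\tau$. Note that $s_\tau=\partial_\tau\ln\gamma_\tau$, where $\gamma_\tau$ is the $N(\mu,\Sigma_\tau)$ density.

Let $\mathsf p_\tau$ be the density of $Z+n^{-3}\xi'$, and $\mathsf P_\tau$ its law. Replacing $s_\tau(Z)$ by $s_\tau(Z+n^{-3}\xi')$ costs $O(n^{-3})$. Hence
$$
\sup_\tau\|\dot{\mathsf p}_\tau-s_\tau\mathsf p_\tau\|_{L^1}\to0 . \tag{B.8}
$$

*Step 3: parts (ii) and (iii).* We have $\int|s_\tau|\,d\mathsf P_{\tau'}\le C\|\Delta\|_*$ for all $\tau,\tau'$. In case (ii), (B.8) thus gives $\|\mathsf p_0-\mathsf p_{\pi/2}\|_{L^1}\to0$.

In case (iii), put $s^*=\int_0^{\pi/2}|s_\tau|\,d\tau$. Then $\mathsf P_\tau(s^*>t)\le C/t$, and all ratios $\gamma_\tau/\gamma_{\tau'}$ are at most $e^t$ on $\{s^*\le t\}$. Integrating $\partial_\tau(\mathsf p_\tau/\gamma_\tau)=(\dot{\mathsf p}_\tau-s_\tau\mathsf p_\tau)/\gamma_\tau$ gives, for every event $E$ and fixed $t$,
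$$
\mathsf P_0(E)\le e^t\mathsf P_{\pi/2}(E)+C/t+o(1).
$$
The same holds with the two laws exchanged. This proves mutual contiguity. Lemma B.3 removes the smoothing in both cases.

*Step 4: part (i).* Now let $\mathsf p(z_0,z)$ be the density of all $p+1$ coordinates of $Z+n^{-3}\xi'$. By (3.1) and Lemma B.2, $(Z_1,\dots,Z_p)\prec p^{1/2}+n^{1/4}\le Cn^{1/2}\delta$. For $|\phi_0|\le1$, Lemma B.4 gives
$$
\Big|\int\phi_0\,\mathrm{div}_z(z\mathsf p)\Big|=\Big|\sum_{j\ge1}\mathbb E\big[Z_j\partial_j\phi(Z)+n^{-6}\partial_j^2\phi(Z)\big]\Big|\le Cn^{1/2}\delta/\epsilon .
$$
Dilations form a group of isometries of $L^1$. So, for fixed $z_0$, dilating $z$ by $e^t$ changes $\mathsf p(z_0,\cdot)$ by at most $|t|\,\|\mathrm{div}_z(z\mathsf p(z_0,\cdot))\|_{L^1}$.

Take $t=\ln(n^{1/2}R_0/z_0)$. With probability tending to one, $|t|\le n^{\nu-1/2}$. The total change is then at most $Cn^\nu\delta/\epsilon+o(1)=o(1)$. This dilation maps $Z_j$ to $R_0n^{1/2}\widehat r_j$, so Lemma B.3 completes the proof. ∎

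### B.6. Proof of Proposition A.2

By the Fejér–Riesz theorem, $G$ has the form (2.1) with i.i.d. normal noise and constant $\epsilon$. So Sections B.2–B.4 apply. We drop lag $0$ and assume without loss of generality that $c\le1/2$. Here $\mu_j=n^{1/2}\sigma_j^2\rho_j$, so that $\sigma_jY_j=\mu_j+\sigma_j\xi_j$.

Call a lag $j$ *weak* if $|\mu_j|\le n^{-c/4}$. Put
$$
s=n^{(1-c)/2},\qquad w_j=\min(1,n^{c/2}\mu_j^2).
$$
By (3.1), $\sum_jw_j\le s$ and $|\rho|^2\le s/n$. Define the tensors
$$
\chi_1(j)=\mu_j\,\mathbb I(j\text{ weak}),\qquad\chi_2=\kappa_2-\mathrm{diag}(\sigma_j^2),\qquad\chi_k=\kappa_k\quad(k\ge3).
$$
For any fixed $j_2,\dots,j_k$,
$$
\sum_j\chi_k(j,j_2,\dots,j_k)^2\le\begin{cases}Cn^{2-k},&k\ge3,\\ Cs/n,&k=2.\end{cases} \tag{B.9}
$$
For $k\ge3$ this is (A.2). For $k=2$ it follows from (A.1) and $|VS_iV-S_i|\le C|V-I|\le Cn^{1/2}|\rho|$.

With $\rho_0=1$ and $\rho_{-j}=\rho_j$, we also have $\mathrm{Var}\,Z_j=n^{-1}\sum_{t,t'\le n-j}(\rho_{t-t'}^2+\rho_{t-t'+j}\rho_{t-t'-j})$. Hence
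$$
|\chi_2(j,j)|\le C(|\rho_{2j}|+|\rho|^2). \tag{B.10}
$$

*Step 1: rotating one coordinate.* Let $\phi$ be a test function that is even in each coordinate. For angles $\vartheta,\vartheta'\in\mathbb R^p$, put
$$
W_j=\mu_j\cos\vartheta_j'+(Z_j-\mu_j)\cos\vartheta_j+\sigma_j\xi_j\sin\vartheta_j .
$$
For a deterministic tensor $B$ of order $l$, write $\mathcal U(B)=\langle B,\mathbb E\nabla^l\phi(W)\rangle$.

With $\zeta=(g,\xi)$, the matrix $\mathsf J^\top\mathsf J$ of Lemma B.4 is
$$
\mathrm{diag}(\cos\vartheta_j)\,\Gamma\,\mathrm{diag}(\cos\vartheta_j)+\epsilon^{-2}\mathrm{diag}(\sigma_j^2\sin^2\vartheta_j).
$$
Its mean is well conditioned for all angles. So Lemma B.4 applies to $W$, and also when $Z$ is replaced by $Z+\lambda D_i$. Therefore $|\mathcal U(B)|\le C|B|$, and $\langle B,\mathbb E_\xi\nabla^l\partial_j\phi(W)\rangle$ is a $|B|$-regular function of $Z$.

Differentiate with respect to $\vartheta_j$. Apply Lemma B.5 to the term containing $Z_j-\mu_j$, and Gaussian integration by parts to the term containing $\xi_j$. This gives
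$$
\frac{\partial\,\mathcal U(B)}{\partial\vartheta_j}=\sum_{k=2}^K\mathcal U(B\otimes E_{j,k})+O(n^{-2}|B|), \tag{B.11}
$$
where
$$
E_{j,k}(i_1,\dots,i_k)=-\mathbb I(i_1=j)\frac{\sin\vartheta_j}{(k-1)!}\,\chi_k(i_1,\dots,i_k)\prod_{r=2}^k\cos\vartheta_{i_r}.
$$
For weak $j$ we also have $\partial\,\mathcal U(B)/\partial\vartheta_j'=\mathcal U(B\otimes E_{j,1})$, where $E_{j,1}=-\sin\vartheta_j'\,\chi_1(j)\mathbf e_j$.

By (B.9), $|E_{j,k}|^2\le C(p/n)^{k-2}$ for $k\ge3$, and $|E_{j,2}|^2\le Cs/n$. So there is $c'>0$ such that
$$
|E_{j,k}|\le Cn^{-c'},\qquad 1\le k\le K. \tag{B.12}
$$

Call $B$ *admissible* if it is bounded entrywise by a constant times the absolute value of $\chi_{k_1}\otimes\cdots\otimes\chi_{k_h}$, with $k_1\ge2$, and vanishes unless the first index of each later factor occurs in an earlier factor. Call an index tuple *balanced* if every weak lag occurs in it an even number of times. Let $B^{\rm bal}$ be the restriction of $B$ to balanced tuples.

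*Step 2: balanced tuples.* We show that every admissible $B$ satisfies
$$
|B^{\rm bal}|^2\le C(p/n+n^{-c}). \tag{B.13}
$$
Delete the factors of order one from a balanced tuple. Their indices occur among the remaining indices, so they can be restored in only a bounded number of ways. Each has $\chi_1(j)^2\le w_j\le1$. A lag that now occurs an odd number of times either is not weak, so that $w_j=1$, or carried a deleted factor. In both cases it may be given the weight $w_j$.

Pair off equal indices as far as possible. This produces a multigraph with one vertex of degree $k_i\ge2$ for each remaining factor, one edge for each pair, and one *leg* for each unpaired index. So $|B^{\rm bal}|^2$ is at most a constant times a finite sum, over such graphs, of
$$
\sum_{\text{labels}}\ \prod_{\text{vertices}}\chi_{k_i}^2\ \prod_{\text{legs}}w_j ,
$$
where edges and legs are labelled by $1,\dots,p$. This expression factorizes over connected components.

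Consider a component with $z$ legs, $h_2$ vertices of degree two, and $l$ edges outside a spanning tree. Counting degrees gives $\sum_i(2-k_i)=2-2l-z$.

Suppose that $z\ge1$. Root the tree at a vertex carrying a leg. Fix the labels of the other legs and of the edges outside the tree. Sum first over the label of the root's leg, and then over the tree edges, moving away from the root. At each stage the label being summed appears in only one remaining factor, and (B.9) removes that factor. The fixed labels contribute $p^ls^{z-1}$. The result is at most
$$
Cn\,(p/n^2)^l\,(s/n)^{z-1+h_2}.
$$
If $l\ge1$, this is at most $Cp/n$. If $l=0$, then $z=2+\sum_i(k_i-2)$, so $z-1+h_2\ge2$, and the bound is at most $Cs^2/n=Cn^{-c}$.

Suppose that $z=0$. Bound the root factor by its maximum, using (B.9), and proceed in the same way. The result is at most
$$
Cn^2(p/n^2)^l(s/n)^{h_2}.
$$
If $l\ge2$, this is at most $C(p/n)^2$. Otherwise $l=1$ and the component is a cycle. With at least two vertices, the bound is at most $Cps^2/n^2\le Cp/n$. With one vertex, (B.10) gives $\sum_j\chi_2(j,j)^2\le C(|\rho|^2+p|\rho|^4)$. This proves (B.13).

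*Step 3: reflection.* Let $B$ be admissible. Write $B=B^{\rm bal}+\sum_jB^{j}$, where $B^j$ is the restriction to the tuples whose smallest weak lag of odd multiplicity is $j$.

Adding $\pi$ to both $\vartheta_j$ and $\vartheta_j'$ replaces $W_j$ by $-W_j$. Since $\phi$ is even, this changes $\mathcal U(B^j)$ into $-\mathcal U(B^j)$.

We can also compute this change by integrating the derivatives of Step 1 along the rotation. Each integrand is again a value of $\mathcal U$. Keeping its tensor fixed, expand it in the same way around the initial angles. By (B.12), after a fixed number of iterations the unexpanded terms are $O(n^{-2}|B^j|)$. Hence, at the initial angles,
$$
-2\,\mathcal U(B^j)=\sum_{\mathbf k}\mathcal U(B^j\otimes F_{j,\mathbf k})+O(n^{-2}|B^j|).
$$
Here $\mathbf k=(k_1,\dots,k_r)$ runs over a fixed finite set with $r\ge1$, and $F_{j,\mathbf k}$ is an iterated integral of $E_{j,k_1}\otimes\cdots\otimes E_{j,k_r}$. Summing over $j$ gives
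$$
\mathcal U(B)=\mathcal U(B^{\rm bal})+\sum_{\mathbf k}\mathcal U(B_{\mathbf k})+O(n^{-3/2}|B|),\qquad B_{\mathbf k}=-\tfrac12\sum_jB^j\otimes F_{j,\mathbf k}. \tag{B.14}
$$
The $B^j$ have disjoint supports. Therefore each $B_{\mathbf k}$ is admissible, and
$$
|B_{\mathbf k}|^2=\tfrac14\sum_j|B^j|^2|F_{j,\mathbf k}|^2\le Cn^{-2c'}|B|^2 .
$$
Iterate (B.14) a fixed number of times, and bound the balanced parts by (B.13). For every admissible $B$ with $|B|\le Cp^{1/2}$ we obtain, uniformly in the angles,
$$
|\mathcal U(B)|\le C(p/n+n^{-c})^{1/2}. \tag{B.15}
$$

*Step 4: conclusion.* Set $\vartheta'=0$, and move all the $\vartheta_j$ together from $0$ to $\pi/2$. Then $W$ moves from $Z$ to $(\sigma_jY_j)_j$. By (B.11) with the scalar tensor $B=1$, the derivative of $\mathbb E\phi(W)$ along this path is
$$
\sum_{k=2}^K\mathcal U\Big(\sum_jE_{j,k}\Big)+O(n^{-1}).
$$
Each tensor $\sum_jE_{j,k}$ is admissible, with norm at most $Cp^{1/2}$. So (B.15) shows that the two endpoint expectations differ by $o(1)$, uniformly over even test functions. Smoothing preserves evenness, and has a vanishing effect at both endpoints, by Lemma B.3 for $Z$ and directly for the normal vector. ∎

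### B.7. Proof of Lemma A.1

By Lemma B.1 we may work with $\bar X$, whose autocovariance sequence differs from that of $X$ by $o(n^{-1/2})$ in Euclidean norm. Drop lag $0$ and put $Q=|Z|^2$.

The bound (B.10) does not use (3.1). Together with $|\rho|\le C$ and $\|\Delta\|_*\le C$, it gives
$$
\mathbb EQ=|\mu|^2+R_0^2\sum_j\sigma_j^2+O(p^{1/2}+p|\rho|^2).
$$
By Lemma B.2 and (A.2),
$$
\mathrm{Var}\,Q\le C\Big(|\mu|^2+|\kappa_2|^2+p\,|\kappa_4-\kappa_4^G|+\sum_{i,j}|\kappa_4^G(i,i,j,j)|\Big)\le C(|\mu|^2+p).
$$
Finally, $|\mu|^2=nR_0^2|\rho|^2(1+o(1))+o(1)$ and $\widehat R_0=R_0+O_{\mathbb P}(n^{-1/2})$. Dividing $Q$ by $\widehat R_0^2$ proves the lemma. ∎
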